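# Similarity Versus Staleness in Semi-Asynchronous Federated Learning: A Polynomial Separation for Non-Convex Losses with Unknown Client Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semi-asynchronous federated learning (FL) usually weights an update by its staleness. Recent systems use the similarity between models instead, but it has been unclear whether this achieves anything that better staleness weights could not. We prove that it does. We consider $M$ clients with smooth non-convex losses and exact gradients, and a server that knows the average of their smoothness constants but not the individual ones. The error is the time-averaged expected gradient norm of the broadcast model. On every schedule, every rule with nonnegative data-independent weights has, up to a logarithm, the worst-case error of synchronous training. This holds with randomization, unlimited memory and advance knowledge of all response times. In contrast, one weight computed from the distance between two models gives a rate governed by average staleness. The resulting gap in wall-clock time is $\Omega(M/\log T)$ over $T\ge M^2$ slots when clients straggle in turn. It is also polynomial in $M$, up to a logarithm, for i.i.d. Pareto response times of finite variance. For deterministic rules and schedules we give two extensions. Weights of arbitrary sign do not help if the average local smoothness exceeds the global smoothness by a large enough multiple of the longest synchronous round. For rules that never reduce the weight of a gradient, the lower bound holds even for the best iterate.**

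***Index Terms*—Semi-asynchronous federated learning, model staleness, similarity-aware aggregation, lower bounds.**

## I. Introduction

A synchronous FL server waits for its slowest client in every round. Semi-asynchronous FL avoids the wait by aggregating whatever has arrived, so the server must decide how far to trust updates computed on old models. The customary answer is a weight that depends on the age of the update [2]–[5].

Zhou et al. [1] observed that age is a poor guide to how much the global model has changed. They asked whether another metric measures the influence of an update better, and reported large savings in wall-clock time from weights based on model similarity. Other systems follow the same idea [9]–[11].

The evidence consists of comparisons with particular staleness functions, such as constant or polynomial weights. It leaves open whether a better use of timestamps would do as well. Existing theory points in that direction: without delays, gradient descent with a fixed step is worst-case optimal for smooth non-convex losses [17], and with homogeneous data, delay-based rules are optimal too [7].

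We show that with heterogeneous data this can fail by a polynomial factor. The server in our model knows that the clients are smooth on average, but does not know which of them carry the curvature. We measure the time-averaged expected gradient norm of the broadcast model. Our contributions are as follows.

- We show that a hinge weight of the form used in [1], applied to the Euclidean distance between the candidate and the current model, has a rate governed by average staleness (Theorem 1).
- We prove that on every schedule, no rule with nonnegative data-independent weights beats the synchronous rate by more than a logarithmic factor (Theorem 2).
- For deterministic rules and schedules, we extend this bound to weights of any sign when local smoothness is sufficiently worse than global smoothness (Theorem 3). We also extend it to the best iterate when weights never decrease (Theorem 4).
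- We deduce polynomial separations for rotating stragglers and for i.i.d. heavy-tailed response times (Section VI).

The lower bounds are the main results. The upper bound is a short argument of a known type.

## II. Related Work

**Similarity in aggregation.** Picky SGD [8] discards a gradient whose query point is far from the current model. AsyncFedED [9] uses Euclidean distance, and [10], [11] study other measures. Our aggregation step is a smoothed form of clipping, and its analysis follows that of normalized gradient methods [13]. The closest upper bounds are those of Erickson and Johansson [12], who show that clipping makes asynchronous SGD robust to stragglers. To our knowledge, no earlier result shows that such a data-dependent step achieves something that an entire class of timestamp-based rules cannot.

**Staleness in aggregation.** FedAsync [2] and FedBuff [3] discount old updates. Delay-adaptive step sizes remove the dependence on the maximum delay for homogeneous data [4], [5]. For heterogeneous data, MIFA [6] and Ringleader ASGD [7] keep a table of client gradients. The lower bounds in [14], [15] apply to data-dependent methods as well, so they do not distinguish the two kinds of weights.

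**Data-independent methods.** Arjevani and Shamir [16] prove lower bounds for oblivious first-order methods. Ma and Chen [20] tailor a chain to a predetermined step-size sequence and track how its amplitude changes from link to link. Our bounds also exploit coefficients that are fixed in advance. We use the non-convex chain of [17], [18] and the interpolation theorem of [19]. The new step is to show that fast progress along the chain, made while one client is absent, forces exponential growth on a second instance.

## III. Preliminary Case Study and Motivation

Take two clients whose weighted losses are $-Ly^2/2-by$ and $Ly^2$. The global loss $Ly^2/2-by$ is a well-conditioned quadratic. Suppose the second client reports at $y=0$ and then falls silent, while the server keeps stepping along the sum of the latest gradients with a fixed weight $\eta$. After $\tau$ steps,
$$y=\frac bL\big((1+\eta L)^\tau-1\big).$$
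The distance between the stale and the fresh model is exponential in the staleness. A server that looks at this distance notices the problem after a few steps.

The example defeats only one sequence of weights. A timestamp-based rule could be careful at the beginning and bold later, or use momentum and restarts. We will show that it has to be careful during every absence of every client, because it cannot tell which absence matters.

## IV. System Model

### A. Model Training

There are $M\ge2$ clients with weights $p_m>0$ that sum to one. The global loss is $F=\sum_m p_mF_m$, and training starts at $w^0=0$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $\bar L\ge L$, the class $\mathcal F(L,\bar L,\Delta)$ contains the instances, of any finite dimension, that satisfy two assumptions.

**Assumption 1** (*Global loss*). $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.

**Assumption 2** (*Average local smoothness*). Each $F_m$ is $L_m$-smooth, with $\sum_m p_mL_m\le\bar L$.

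The server knows $L$, $\bar L$ and $\Delta$, but not the $L_m$. Local losses need not be convex or bounded below.

### B. Computation and Communication

Time is divided into slots $0,\dots,T-1$, with $T\ge2$. The server broadcasts $w^t$ in slot $t$. Each client runs a sequence of non-overlapping *jobs*. A job that occupies slots $s,\dots,e$ receives $w^s$ and reports $\nabla F_m(w^s)$ at the end of slot $e$. Every client completes an initial job in slot $0$. The *schedule*, meaning the collection of all jobs, may be random, and its law does not depend on the losses.

Let $r_m(t)$ be the starting slot of the last job that client $m$ has completed by the end of slot $t$. Its staleness is $\tau_m(t)=t-r_m(t)$. The largest average staleness of a client is
$$\bar\tau=\max_m\frac1T\sum_{t<T}\mathbb E\,\tau_m(t). \tag{1}$$

We also divide the slots into *synchronous rounds*. The first starts in slot $0$. A round that starts in slot $s$ ends as soon as every client has completed a job started in slot $s$ or later, and the next round starts in the following slot. Let $N$ be the number of rounds that start before $T$, and let $\tau_{\rm sync}$ be the largest length of a round within the horizon. Sync FL holds the model fixed during each round, so it broadcasts $N$ models.

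### C. Problem Formulation

The error of an aggregation rule is
$$\mathcal E=\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|. \tag{2}$$
This is the quality of the deployed model, averaged over wall-clock time.

A *staleness rule* is any rule of the form
$$w^t=-\sum_{(m,s)}a^t_{m,s}\,p_m\nabla F_m(w^s), \tag{3}$$
where the sum runs over all reports received before slot $t$, and the real weights $a^t_{m,s}$ do not depend on the losses. The weights may depend on client identities, on the entire past and future schedule, on $L,\bar L,\Delta,T$, and on private randomness.

The rule is *nonnegative* if all its weights are nonnegative. It is a *forward rule* if, in addition, each $a^t_{m,s}$ is nondecreasing in $t$.

With one gradient per job and parameters set from timestamps, FedBuff, MIFA and their heavy-ball versions are forward rules. Convex mixing with stale models, as in FedAsync, gives a nonnegative rule. Restarts, rollbacks and iterate averaging preserve nonnegativity.

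## V. Similarity-Based and Staleness-Based Aggregation

### A. Distance-Based Weight Allocation

Zhou et al. [1] use the weight $\beta/(\beta+1-s)$, where $s$ is a cosine similarity. We keep this form and replace $1-s$ by the distance between the candidate model and the current one.

**Algorithm 1** (server, with parameter $\beta>0$). At the end of slot $t$:

1. Store the latest report of each client, and form $g^t=\sum_m p_m\nabla F_m(w^{r_m(t)})$.
2. Form the candidate $v^t=w^t-g^t/L$.
3. Set $\theta_t=\beta/(\beta+\|v^t-w^t\|)$ and broadcast $w^{t+1}=w^t+\theta_t(v^t-w^t)$.

The algorithm reads no timestamps. It ensures that the distance between a stale and a fresh model is at most $\beta$ times the staleness, which is the property that failed in Section III.

### B. Convergence Analysis

**Theorem 1.** *On every schedule and every instance in $\mathcal F(L,\bar L,\Delta)$, Algorithm 1 satisfies*
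$$\mathcal E\le\frac{\Delta}{\beta T}+2\beta(L+\bar L\bar\tau).$$
*The best $\beta$ gives $\mathcal E\le3\sqrt{(L+\bar L\bar\tau)\Delta/T}$. The choice $\beta=\sqrt{\Delta/(LT)}$ uses no knowledge of the schedule and gives $\mathcal E\le(3+2\bar L\bar\tau/L)\sqrt{L\Delta/T}$.*

When $\bar L\bar\tau=O(L)$, this is the rate $\sqrt{L\Delta/T}$, which cannot be improved even without delays [17]. All proofs are in the Appendix.

### C. Limits of Staleness Rules

Below, $c>0$ is an absolute constant.

**Theorem 2.** *For every deterministic or random schedule and every nonnegative staleness rule, possibly randomized, some instance in $\mathcal F(L,L,\Delta)$ has*
$$\mathcal E\ge c\sqrt{\frac{L\Delta}{\mathbb E[N]\log(MT)}}.$$

The number of slots and the average staleness do not enter, except through the logarithm. However many updates the fast clients deliver, the rule gains at most a logarithmic number of useful steps per synchronous round.

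Negative weights allow extrapolation, finite differences and arbitrary linear control variates. They do not help once the local losses are sufficiently less smooth than their average.

**Theorem 3.** *Fix a deterministic schedule and suppose that $\bar L\ge74\,\tau_{\rm sync}L$. For every deterministic staleness rule with arbitrary real weights, some instance in $\mathcal F(L,\bar L,\Delta)$ has*
$$\mathcal E\ge c\sqrt{\frac{L\Delta}{N\log(MT)}}.$$

In Theorems 2 and 3, a large error may come from a few very bad broadcasts. For forward rules every broadcast is bad. The next theorem therefore bounds the first time at which a target gradient norm is reached.

**Theorem 4.** *For every deterministic schedule and every deterministic forward rule, some instance in $\mathcal F(L,L,\Delta)$ has*
$$\min_{t<T}\|\nabla F(w^t)\|\ge c\sqrt{\frac{L\Delta}{N\log(MT)}}.$$

The three proofs share one idea. We give one client a chain of links that must be crossed in order. If the rule crosses only $O(\log(MT))$ links per round, it does not finish. Otherwise it crosses many links while some other client is absent. We then build a second instance in which the same weights double the displacement at each of those links, and the absent client holds the term that would have stopped the growth.

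### D. Complexity Analysis

In dimension $d$, Algorithm 1 stores $M+2$ vectors and uses $O(d)$ operations per report and per slot. The lower bounds place no limit on the memory or computation of the competing rules.

## VI. Performance Comparison

We evaluate the bounds on two schedules.

**Rotating stragglers.** After slot $0$, divide time into blocks of $\tau$ slots. In each block one client, taken in cyclic order, runs a single job of length $\tau$. All other jobs take one slot.

**Corollary 1.** *For rotating stragglers with $T\ge M\tau$, we have $\bar\tau\le2\tau/M$, $N\le3T/\tau$ and $\tau_{\rm sync}=\tau$. Hence the first two rows of Table I hold. Sync FL attains $\mathcal E\le\sqrt{6L\Delta\tau/T}$, so both lower bounds are tight up to the logarithm.*

**Heavy-tailed response times.** After slot $0$, every client runs jobs back to back. Their lengths $D$ are i.i.d., with $\Pr(D\ge u)=u^{-\gamma}$ for $u=1,2,\dots$ and a fixed $\gamma>2$.

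**Corollary 2.** *For this schedule with $T\ge M^{1/\gamma}$, we have $\bar\tau\le2\,\mathbb ED^2<\infty$ and $\mathbb EN\le10\,T/M^{1/\gamma}$. Hence the last row of Table I holds.*

| Schedule | $\bar L$ | Staleness rules covered | Their lower bound | Algorithm 1 |
|---|---|---|---|---|
| Rotating, $\tau=M$ | $L$ | nonnegative, randomized | $\Omega(M/\log T)$ | $O(1)$ |
| Rotating, $\tau=\lfloor\sqrt M\rfloor$ | $74\tau L$ | any sign, deterministic | $\Omega(\sqrt M/\log T)$ | $O(1)$ |
| i.i.d., tail index $\gamma$ | $L$ | nonnegative, randomized | $\Omega(M^{1/\gamma}/\log(MT))$ | $O_\gamma(1)$ |

TABLE I: Worst-case $\mathcal E^2$ in units of $L\Delta/T$.

Each entry is the factor that multiplies $L\Delta/\epsilon^2$ in the time needed for error $\epsilon$. By Theorem 4, the first row also holds for the best iterate of deterministic forward rules. Without stragglers, Sync FL is itself an optimal staleness rule, so the separation is caused by asynchrony.

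## VII. Conclusion

When the server does not know which clients carry the curvature, the distance between models contains information that timestamps cannot replace. Under criterion (2), nonnegative staleness rules are limited to the synchronous rate up to a logarithm, while one distance-based weight achieves a rate set by average staleness.

The results have limits. The hard instances concentrate the curvature in two clients, so they say nothing about classes with a common small bound on every $L_m$. Theorem 1 concerns the first moment of the gradient norm and Euclidean distance, and it does not analyze the particular cosine weights of [1]. We have not proved Theorem 3 for $\bar L=O(L)$. We have also not proved a lower bound for general rules that are judged only on a final output.

## Appendix

### A. Proof of Theorem 1

The step is $w^{t+1}-w^t=-\beta g^t/(\beta L+\|g^t\|)$, which has length at most $\beta$. Therefore
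$$e_t:=\|g^t-\nabla F(w^t)\|\le\beta\sum_mp_mL_m\tau_m(t).$$
Using smoothness and the inequality $z^2/(b+z)\ge z-b$,
$$\begin{aligned}F(w^{t+1})-F(w^t)&\le-\beta(\|g^t\|-\beta L)+\beta e_t+\tfrac12L\beta^2\\&\le-\beta\|\nabla F(w^t)\|+2\beta e_t+\tfrac32L\beta^2.\end{aligned}$$
Sum over $t<T$, take expectations and divide by $\beta T$. The claim follows from $\frac1T\sum_t\mathbb Ee_t\le\beta\bar L\bar\tau$. ∎

### B. The Chain and Its Bursts

Write $G_m=p_mF_m$. We specify instances through the $G_m$, and any $G_m$ that is not mentioned is zero. Put
$$W=\lceil2\log_2(MT)\rceil+2,\qquad N_0=\lfloor2\,\mathbb EN\rfloor,\qquad n_0=N_0(2W+3)+1.$$
Then $2^{W-2}\ge(MT)^2$ and $n_0=O(\mathbb E[N]\log(MT))$.

**Normalization.** Let $A$ be an absolute constant. Replace each $G_m(w)$ by $(L\lambda^2/A)G_m(w/\lambda)$, with $\lambda^2=A\Delta/(13n_0L)$. This maps $\mathcal F(A,A\bar L/L,13n_0)$ into $\mathcal F(L,\bar L,\Delta)$ and multiplies gradients by $\sqrt{L\Delta/(13An_0)}$. A run with weights $a$ on the new instance is $\lambda$ times the run with weights $La/A$ on the old one. Each class of rules is closed under this change of weights. It therefore suffices to find a normalized instance with error at least $1/4$.

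**The chain.** For $x\in\mathbb R^n$, let $\mathrm{prog}_h(x)$ be the largest $k$ with $|x_k|>h$, or $0$ if there is none. With the convention $x_0=1$, define
$$f_n(x)=\sum_{k=1}^n\big[\Psi(-x_{k-1})\Phi(-x_k)-\Psi(x_{k-1})\Phi(x_k)\big].$$
Here $\Phi(z)=\sqrt e\int_{-\infty}^ze^{-u^2/2}du$. The function $\Psi$ is zero for $z\le1/2$ and equals $\exp(1-(2z-1)^{-2})$ for $z>1/2$. This chain is from [17]. By [18, Lemma 2]:

- **(F1)** $f_n(0)-\inf f_n\le12n$, and $f_n$ is $C$-smooth with $C=152$.
- **(F2)** $\mathrm{prog}_0(\nabla f_n(x))\le\mathrm{prog}_{1/2}(x)+1$.
- **(F3)** If $\mathrm{prog}_1(x)<n$, then $|\partial_kf_n(x)|>1$ for some $k$.

The functions $\Psi$ and $\Phi$ are nonnegative and nondecreasing, with $\sup\Psi\cdot\sup\Phi<12$. The formula thus gives two more facts.

- **(F4)** $\partial_kf_n\le0$, and $\partial_kf_n$ depends only on $x_{k-1},x_k,x_{k+1}$. For $k\ge2$ it vanishes when $x_{k-1}=x_k=0$. By (F1), $|\partial_kf_n(x)|\le C(|x_{k-1}|+|x_k|)$ for $k\ge2$.
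- **(F5)** Each summand is at least $-12$, and the $k$th is zero when $|x_{k-1}|\le1/2$.

The *base run* $(x^t)$ is the run on $G_1=f:=f_n$. Writing $a^t_s=a^t_{1,s}$, it satisfies $x^t=-\sum_sa^t_s\nabla f(x^s)$. Its *frontier* is $\pi_t=\max_{s\le t}\mathrm{prog}_0(x^s)$. We have $\pi_0=0$, and $\pi_t\le\pi_{t-1}+1$ by (F2).

An *$(i,\ell)$-burst*, for a client $i\ne1$, is an interval of slots $[t_0,t_1]$ inside one round such that:

- **(B1)** $x^s_k=0$ for all $s<t_0$ and $k\ge\ell$.
- **(B2)** Client $i$ starts no job in $[t_0,t_1]$.
- **(B3)** $|x^{t_1}_k|>1/2$ for some $k\ge\ell+W$.

**Lemma 1.** *For any schedule and any real weights, either $\pi_{T-1}\le N(2W+3)$, or there is an $(i,\ell)$-burst with $1\le\ell\le\min\{T,\,N(2W+3)+1\}$.*

*Proof.* The first round is slot $0$. Consider a later round, which occupies slots $[s,b]$ within the horizon. Some client $i$ has not completed, by the end of slot $b-1$, any job started in slot $s$ or later. So $i$ starts at most one job in $[s,b]$. The round thus splits into at most one single slot and at most two intervals in which $i$ starts no job.

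If the frontier gains at most $W+1$ in each such interval, it gains at most $2W+3$ per round, and the first alternative holds.

Otherwise, take the first interval $[t_0,b']$ with a larger gain, and put $\ell=\pi_{t_0-1}+1$. This $\ell$ satisfies the stated bounds and (B1), and $\pi_{b'}\ge\ell+W+1$. By (F2), client 1 has reported on some $x^{t_1}$ with $t_1<b'$ and $\mathrm{prog}_{1/2}(x^{t_1})\ge\ell+W$. By (B1), $t_1\ge t_0$. Client 1 starts a job in slot $t_1$, so $i\ne1$. ∎

### C. Proof of Theorem 2

Add a scalar coordinate $y$, and let $u(x,y)=(y+x_\ell/4)^+$. Define the instance $I_{i,\ell}$ by
$$G_1=f(x)-4Cu^2,\qquad G_i=8Cu^2. \tag{4}$$
Then $F=f+4Cu^2$, so $F(0)-\inf F\le12n$. The function $u^2/2$ is $\frac{17}{16}$-smooth, so the smoothness constants of $G_1$ and $G_i$ sum to at most $27C$. The instance depends on neither the schedule nor the weights.

**Lemma 2.** *Suppose that the weights are nonnegative and the base run has an $(i,\ell)$-burst $[t_0,t_1]$. In the run on $I_{i,\ell}$ with the same schedule and weights, $u\ge2^{W-2}$ in slot $t_1$.*

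*Proof.* Denote this run by $(\tilde x^t,y^t)$, and put $u^t=u(\tilde x^t,y^t)$. By (B1) and induction, $\tilde x^t=x^t$ and $y^t=u^t=0$ for $t<t_0$. By (B2), all reports of client $i$ that are used up to slot $t_1$ therefore vanish. For $t\le t_1$,
$$y^t=\sum_sa^t_s\,8Cu^s,\qquad\tilde x^t-x^t=\sum_sa^t_s\big[\nabla f(x^s)-\nabla f(\tilde x^s)+2Cu^se_\ell\big], \tag{5}$$
where $e_\ell$ is the $\ell$th unit vector. Also, $x^t\ge0$ coordinatewise by (F4).

Define the seminorm $V(x)=\max_{k>\ell}2^{k-\ell}|x_k|$. We claim that, for $t\le t_1$,
$$\|\tilde x^t-x^t\|\le y^t\qquad\text{and}\qquad V(x^t)\le y^t. \tag{6}$$
This is clear for $t=0$. Assume it for all $s<t$. Then
$$u^s\ge y^s+\tfrac14\tilde x^s_\ell\ge\tfrac14(3y^s+x^s_\ell). \tag{7}$$
The bracket in (5) has norm at most $Cy^s+2Cu^s\le8Cu^s$. Since $a^t_s\ge0$, the first inequality of (6) follows.

For $k>\ell$, (F4) gives
$$2^{k-\ell}|\partial_kf(x^s)|\le C\big(2\max\{V(x^s),x^s_\ell\}+V(x^s)\big)\le C(3y^s+2x^s_\ell)\le8Cu^s.$$
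Hence $V(x^t)\le\sum_sa^t_sV(\nabla f(x^s))\le y^t$, which completes the induction.

By (B3), $y^{t_1}\ge V(x^{t_1})>2^{W-1}$. Applying (7) in slot $t_1$ gives $u^{t_1}\ge\frac34y^{t_1}\ge2^{W-2}$. ∎

To prove the theorem, take $n=n_0$ and $A=27C$. By Markov's inequality, $N\le N_0$ with probability at least $1/2$. By Lemma 1, one of the following two cases occurs.

*Case 1: $\pi_{T-1}<n_0$ with probability at least $1/4$.* On this event, (F3) gives $\|\nabla f(x^t)\|>1$ for all $t<T$. The base instance has $\mathcal E\ge1/4$.

*Case 2: there is a burst with $\ell\le T$ with probability at least $1/4$.* Then some fixed pair $(i,\ell)$ has a burst with probability at least $1/(4MT)$. On $I_{i,\ell}$ we have $\partial_yF=8Cu$, so Lemma 2 gives
$$\mathcal E\ge\frac1{4MT}\cdot\frac{8C\,2^{W-2}}T\ge1.\qquad∎$$

### D. Proof of Theorem 3

With signed weights, cancellations can destroy the domination (6). We instead make new coordinates follow an exactly amplified copy of the base run. The required vector field need not be a gradient field, so we interpolate it at the points that are visited.

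**Lemma 3.** *Let $Z\subset\mathbb R^d$ be finite. Let $g:Z\to\mathbb R^d$ be $K$-Lipschitz, with $K>0$, and nonzero at no more than $q$ points. Then there is a $6K(q+1)$-smooth function $\varphi$ with $\nabla\varphi=g$ on $Z$.*

*Proof.* Put $L'=6K(q+1)$. By [19, Theorem 3.10], an $L'$-smooth function with gradients $g(z)$ and values $\varphi_z$ on $Z$ exists if and only if, for all $z,z'\in Z$,
$$\varphi_{z'}-\varphi_z\le\tfrac12\langle g(z)+g(z'),z'-z\rangle+\frac{L'}4\|z'-z\|^2-\frac{\|g(z')-g(z)\|^2}{4L'}. \tag{8}$$
These difference constraints have a solution if the right side has a nonnegative sum around every simple cycle. The last two terms of (8) together are at least $K(q+1)\|z'-z\|^2$. It remains to bound the sum of the first terms.

Suppose the cycle contains a zero of $g$. Cut it at all such zeros. Each resulting arc starts at a zero and has at most $q+1$ edges. On an arc of total length $\Lambda$ we have $\|g\|\le K\Lambda$. By Cauchy–Schwarz, its first terms therefore sum to at least
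$$-K\Lambda^2\ge-K(q+1)\sum_{\rm edges}\|z'-z\|^2.$$

If the cycle contains no zero, it has at most $q$ edges. Subtracting the value of $g$ at one vertex does not change the sum of the first terms, and the same bound applies. In both cases the total is nonnegative. ∎

Take $n=n_0$ and $A=C$. If $\pi_{T-1}<n_0$, the base instance has $\mathcal E>1$. Otherwise, Lemma 1 gives an $(i,\ell)$-burst $[t_0,t_1]$.

Let $B$ be the diagonal matrix with $B_{kk}=0$ for $k\le\ell$ and $B_{kk}=2^{k-\ell}$ for $k>\ell$. On $Z=\{(x^s,Bx^s):s\le t_1\}\subset\mathbb R^{2n}$, define
$$g(x,Bx)=(0,\,B\nabla f(x)).$$
For $\delta=x-x'$, with $\delta_{n+1}=0$, (F1) and (F4) give
$$\begin{aligned}\|B\nabla f(x)-B\nabla f(x')\|^2&\le C^2\sum_{k>\ell}4^{k-\ell}(\delta_{k-1}^2+\delta_k^2+\delta_{k+1}^2)\\&\le C^2\big(4\delta_\ell^2+\tfrac{21}4\|B\delta\|^2\big).\end{aligned}$$
So $g$ is $3C$-Lipschitz on $Z$. For $s<t_0$, (B1) and (F4) give $Bx^s=0$ and $B\nabla f(x^s)=0$. Hence $g$ is nonzero at no more than $\tau_{\rm sync}$ points. Lemma 3 yields a $36C\tau_{\rm sync}$-smooth interpolant $\varphi$. With $y\in\mathbb R^n$, set
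$$G_1=f(x)+\varphi(x,y),\qquad G_i=-\varphi(x,y)+\tfrac C2\|y\|^2.$$
Then $F=f(x)+\frac C2\|y\|^2$ is $C$-smooth and $F(0)-\inf F\le12n_0$. The two local constants sum to at most $74C\tau_{\rm sync}$, so the instance is in the normalized class.

By induction, $w^t=(x^t,Bx^t)$ for $t\le t_1$. Indeed, client 1 reports $(\nabla f(x^s),B\nabla f(x^s))$. By (B2), client $i$ reports only on models with $s<t_0$, where its gradient is zero. Now (B3) gives
$$\|\nabla F(w^{t_1})\|\ge C\|Bx^{t_1}\|>C\,2^{W-1}\ge T,$$
so $\mathcal E\ge1$. ∎

### E. Proof of Theorem 4

Take the base run on the longer chain with $n=n_0+T$.

Suppose that $\pi_{T-1}<n_0$. The gradients of $f_n$ and $f_{n_0}$ agree wherever $x_k=0$ for all $k\ge n_0$, so the run on $f_{n_0}$ is the same. By (F3), all its gradient norms exceed $1$.

Otherwise, Lemma 1 gives an $(i,\ell)$-burst $[t_0,t_1]$ with $\ell\le n_0$. We use it to carry the model up a hill that client $i$ never sees. The height of the hill pays for the rest of the long chain.

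**Construction.** Add scalar coordinates $y$ and $\xi$. Put
$$v=y+x_\ell/4,\qquad\rho=\|(x_\ell,\dots,x_n,y)\|,\qquad Y=2^{W-2},\qquad\rho_1=Y/2,\qquad\kappa=136C.$$
We have $|v|\le2\rho$ and $n\le T(4W+8)\le Y^2$. Define $Q$ and $H$ by $Q(0)=H(0)=0$ and
$$Q'(v)=8C\min\{v^+,(2Y-v)^+\},\qquad H'(\rho)=\kappa\min\{\rho,(\rho_1-\rho)^+\}.$$
Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and on $[\rho_1,\infty)$, and equals $1$ on $[\frac1{2\kappa},\rho_1-\frac1{2\kappa}]$. Its first two derivatives can be bounded by absolute constants. Set
$$G_1=f(x)-Q(v),\qquad G_i=H(\rho)+\chi(\rho)\sin\xi.$$
The two smoothness constants sum to at most an absolute constant $A$.

**The initial gap.** Let $\omega=\min\{\rho^2,\rho_1^2\}$. Integration gives $H(\rho)\ge\kappa\omega/4=34C\omega$ and $Q(v)\le\min\{4Cv^2,8CY^2\}\le32C\omega$. By (F5), the summands of $f$ with $k>\ell$ add up to at least $-\min\{48\rho^2,12n\}\ge-48\omega$. Therefore
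$$F\ge f_\ell(x_1,\dots,x_\ell)-1.$$
Since $F(0)=f_\ell(0)$, we get $F(0)-\inf F\le12\ell+1\le13n_0$.

**The run.** The gradient of $G_i$ vanishes where $\rho=0$ and where $\rho\ge\rho_1$. The function $G_1$ agrees with (4) where $v\le Y$. So the run coincides with that of Lemma 2 until $v$ first reaches $Y$, and this happens by slot $t_1$.

Every report of client 1 is coordinatewise nonpositive. As long as the reports of client $i$ vanish, a forward rule therefore never decreases any coordinate, and $v$ stays at least $Y$ once it gets there. Client $i$ starts jobs only before $t_0$, where $\rho=0$, or after $t_1$, where $v\ge Y$ and hence $\rho\ge\rho_1$. By induction, all its reports vanish. Consequently $\xi=0$ throughout, and in slot $t$ we have $\mathrm{prog}_0(x)\le\ell+t<n$.

**The gradients.** Consider any iterate. If $\chi(\rho)=1$, then $\partial_\xi F=1$. Otherwise $H'(\rho)\le1/2$. By (F3) and (F4), some $k$ has $\partial_kf<-1$. The term $-Q$ has a nonpositive derivative in $x_k$, and $\sin\xi=0$. Hence $\partial_kF<-1/2$. Every iterate thus has gradient norm at least $1/2$. ∎

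### F. Proofs of the Corollaries

*Corollary 1.* After slot $0$, the rounds are exactly the blocks. So $N\le2+T/\tau\le3T/\tau$ and $\tau_{\rm sync}=\tau$. A client is stale only during its own blocks. There are at most $2T/(M\tau)$ of these, and each contributes at most $\tau^2$ to $\sum_t\tau_m(t)$. Thus $\bar\tau\le2\tau/M$, and $\bar L\bar\tau=O(L)$ in both rows. Theorems 1–3 give the entries, since $\log(MT)\le2\log T$.

For Sync FL with step $1/L$, the squared gradient norms of its $N$ models sum to at most $2L\Delta$. Each model is broadcast for at most $\tau$ slots, so $\mathcal E\le(\tau/T)\sqrt{2L\Delta N}\le\sqrt{6L\Delta\tau/T}$. ∎

*Corollary 2.* During a job of length $D$ that follows one of length $D'$, the staleness is at most $D+D'$. A client starts at most $T$ jobs, so $\bar\tau\le\mathbb E[D(D+D')]\le2\,\mathbb ED^2$.

Let $u=\lfloor M^{1/\gamma}\rfloor$. Every round after the first waits for $M$ jobs whose lengths are independent of the past. Conditionally on the past, it therefore lasts at least $u$ slots with probability at least $1-(1-u^{-\gamma})^M\ge1/2$. At most $T/u+1$ such long rounds start before $T$. Hence
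$$\mathbb EN\le1+2(T/u+1)\le5T/u\le10\,T/M^{1/\gamma}.$$
Theorems 1 and 2 give the entries. ∎

## References

[1] H. Zhou, J. Fu, Y. Yuan, L. Guo, and X. Zhang, "Similarity-guided rapid deployment of federated intelligence over heterogeneous edge computing," in *IEEE INFOCOM*, 2025.

[2] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.

[3] J. Nguyen, K. Malik, H. Zhan, A. Yousefpour, M. Rabbat, M. Malek, and D. Huba, "Federated learning with buffered asynchronous aggregation," in *AISTATS*, 2022.

[4] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *NeurIPS*, 2022.

[5] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *NeurIPS*, 2022.

[6] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *NeurIPS*, 2021.

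[7] A. Maranjyan, "First provably optimal asynchronous SGD for homogeneous and heterogeneous data," arXiv:2601.02523, 2026.

[8] A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain, "Asynchronous stochastic optimization robust to arbitrary delays," in *NeurIPS*, 2021.

[9] Q. Wang, Q. Yang, S. He, Z. Shi, and J. Chen, "AsyncFedED: Asynchronous federated learning with Euclidean distance based adaptive weight aggregation," arXiv:2205.13797, 2022.

[10] P. Wilhelm and O. Kao, "Revisiting gradient staleness: Evaluating distance metrics for asynchronous federated learning aggregation," arXiv:2603.08211, 2026.

[11] C. Lu, Y. Sun, Z. Yang, J. Chen, D. Yin, and J. Zhu, "FedPSA: Modeling behavioral staleness in asynchronous federated learning," arXiv:2602.15337, 2026.

[12] S. Erickson and M. Johansson, "Clipping makes distributed and federated asynchronous SGD robust to stragglers," arXiv:2606.13287, 2026.

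[13] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," in *ICML*, 2020.

[14] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *NeurIPS*, 2023.

[15] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[16] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," in *ICML*, 2016.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, pp. 165–214, 2023.

[19] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM Journal on Optimization*, vol. 27, no. 3, pp. 1283–1313, 2017.

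[20] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.
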